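# When Can the Data Choose Between Backdoor and Front-door Adjustment Under Non-adherence?

Claude

*Autonomous unpublished manuscript*

## Abstract

When patients may not take the treatment they are assigned, the effect of assignment can be estimated by standard backdoor adjustment (SBD) or by conditional front-door adjustment (CFD). Chen, Chang and Wiens (2025) compare the two variances at a single covariate value. We consider a stratum inside which the covariates still vary. There the right adjustment depends on the smoothness of the assignment, intake and outcome probabilities, and we ask whether the data can make the choice. For any finite list of candidate Hölder classes, apart from boundary cases, we give a necessary and sufficient condition for keeping the root-$n$ rate, and another for keeping the optimal asymptotic variance. If the outcome has known smoothness $\gamma$ in $d$ covariates, the threshold is $\gamma=d/4$. Above it, one estimator is asymptotically as good as an oracle that knows the class. Below it, every estimator loses a power of $n$ on the union of a class that calls for SBD and a class that calls for CFD. This happens although each class alone permits root-$n$ estimation and nothing is confounded.

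**Data and Code Availability.** This paper is theoretical and uses no data or code.

**Institutional Review Board (IRB).** No human subjects were involved.

## 1 Introduction

This paper asks whether observational data can decide how a treatment assignment effect should be estimated under non-adherence. A clinician controls the prescription but not the intake. The relevant quantity is therefore the conditional average treatment effect of the assignment (CATEA).

Chen, Chang and Wiens (2025) observe that SBD and CFD both identify the CATEA when intake fully mediates assignment and all confounders are recorded. They propose to choose by variance, and they analyze a stratum in which every patient has the same covariates.

With continuous covariates, patients in a stratum still differ. Variation that is too fine to be learned acts like a weak hidden confounder. SBD is biased by fine variation shared by assignment and outcome. CFD is biased by fine variation shared by intake and outcome. Either bias can exceed the standard error. Comparing the two estimates can reveal that one is wrong, but it does not reveal which.

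We determine when any procedure can overcome this difficulty. Our contributions are as follows:

- we characterize the lists of smoothness classes on which one estimator is root-$n$ consistent, and prove a polynomial loss on the others (Proposition 2);
- we characterize the lists on which one estimator attains the optimal variance of every class (Proposition 3);
- we construct a test that certifies a negligible bias using the smoothness of only one of the two functions responsible for it (Section 5).

## 2 Related Work

Gupta et al. (2021) compare and combine backdoor and front-door estimators in linear Gaussian models. The closest nonparametric work is Gorbach et al. (2023). Building on Hahn (1998), Fulcher et al. (2020) and Rotnitzky and Smucler (2020), they compare the three influence functions used below. They also give sufficient nuisance rates for each, and point out a trade-off between efficiency and robustness. Young and Shah (2024) study such a trade-off in partially linear models. In contrast, we ask whether the data can settle the trade-off, and our lower bounds cover all estimators.

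For a single backdoor formula, root-$n$ estimation requires the two nuisance exponents to sum to at least $d/2$ (Robins et al., 2009). Above this threshold, efficiency is attainable with no smoothness of the covariate density (Liu et al., 2017). When that density is smooth enough, unknown exponents cost at most a logarithmic factor (Liu et al., 2021). We show that with two valid formulas the cost can be polynomial, even though each candidate class has the root-$n$ rate.

Cai and Low (2004) and Juditsky and Nemirovski (2020) study linear functionals over unions of convex sets, and we borrow the reduction of a union to its pairs. Bickel (1984) studies the compromise between an efficient estimator and a robust one that is known to be valid. In our problem neither adjustment is known to be safe. Liu et al. (2020) give tests that can detect a large bias, whereas we need to certify a small one.

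Our tools have known sources. We use undersmoothed fits on separate samples (Newey and Robins, 2018; McClean et al., 2024), Taylor debiasing with independent copies (Koltchinskii and Li, 2023), multiscale quadratic tests (Spokoiny, 1996) and random-sign priors (Robins et al., 2009). To our knowledge, the two adaptation criteria are new.

## 3 Background

### 3.1 Problem setup

We observe $n$ i.i.d. copies of $(X,O)$, where $O=(T,A,Y)$ lists the binary assignment, intake and outcome. The covariates $X$ range over a stratum, rescaled to $[0,1]^d$, and have density $f$.

We use the causal graph of Chen et al. (2025) with two-sided non-adherence. Thus $X$ may affect all three variables, $T$ affects $Y$ only through $A$, and there is no other confounder. In particular $Y\perp T\mid A,X$. The law $P$ is described by $f$ and $\eta=(\pi,p_0,p_1,m_0,m_1)$, where
$$\pi(x)=P(T=1\mid x),\quad p_t(x)=P(A=1\mid T=t,x),\quad m_a(x)=P(Y=1\mid A=a,x).$$
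Put $\Delta_A=p_1-p_0$ and $\Delta_Y=m_1-m_0$. The CATEA is $\Phi(\eta)=\Delta_A\Delta_Y$. Our target is its value for the stratum,
$$\theta(P)=\mathbb E\,\Phi(\eta(X)).$$

### 3.2 SBD, CFD and pooled approaches

Write $\pi_1=\pi$, $\pi_0=1-\pi$, $p_{t1}=p_t$, $p_{t0}=1-p_t$ and $q_a=\sum_t\pi_tp_{ta}$. Each approach $c$ has a score
$$w^c(\eta;O)=\Delta_YD+\omega^c\,(Y-m_A),\qquad D=\Delta_A+\frac{2T-1}{\pi_T}(A-p_T),$$
where
$$\omega^{\rm SBD}=\frac{2T-1}{\pi_T},\qquad \omega^{\rm CFD}=\frac{(2A-1)\Delta_A}{p_{TA}},\qquad \omega^{\rm Pool}=\frac{(2A-1)\Delta_A}{q_A}.$$
In our model, $w^c-\theta$ are the influence functions of Gorbach et al. (2023). Let $V^c(P)=\mathrm{Var}\,w^c(\eta(X);O)$. For constant $\eta$ we write $V^c(\eta)$. In that case $V^{\rm SBD}$ and $V^{\rm CFD}$ are the single-stratum asymptotic variances of Chen et al.

Since $\mathbb E[\omega^c\mid A,X]=\omega^{\rm Pool}$, the difference $w^c-w^{\rm Pool}$ is uncorrelated with $w^{\rm Pool}$. Hence
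$$V^{\rm Pool}\le\min(V^{\rm SBD},V^{\rm CFD}).\tag{1}$$

### 3.3 Smoothness assumptions

Fix $L\ge10$. For positive exponents $\mathbf s=(\alpha,\beta,\gamma)$, the class $\mathcal P(\mathbf s)$ contains the laws such that:

- $1/L\le f\le L$, and $\eta$ takes values in $[1/L,1-1/L]^5$;
- $\pi$, each $p_t$ and each $m_a$ have Hölder norm at most $L$, of order $\alpha$, $\beta$ and $\gamma$ respectively.

The norm of order $s$ is the largest of the sup-norms of the derivatives up to order $j=\lceil s\rceil-1$ and the $(s-j)$-Hölder constants of the derivatives of order $j$. The density $f$ is unknown and need not be smooth.

## 4 Theoretical Analysis

### 4.1 Setup

We consider classes that satisfy $\alpha+\beta>d/2$ and have one of three types.

| Type | Condition | Weak pair |
|---|---|---|
| Pool | $\alpha+\gamma>d/2$ and $\beta+\gamma>d/2$ | none |
| SBD | $\beta+\gamma<d/2<\alpha+\gamma$ | intake and outcome |
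| CFD | $\alpha+\gamma<d/2<\beta+\gamma$ | assignment and outcome |

The analyst has a finite list $\mathcal F$ of such triples and knows only that the truth lies in one of the classes. We exclude boundary cases by assuming that no two exponents occurring in $\mathcal F$, equal or not, sum to exactly $d/2$.

### 4.2 Asymptotic Variance with Known Smoothness

The first result provides the oracle benchmark and explains the names of the types. It is proved in Appendices B and E.2.

**Proposition 1.** *Let $\mathbf s$ have type $c$.*

*(a) Some estimator satisfies*
$$\limsup_{n\to\infty}\ \sup_{P\in\mathcal P(\mathbf s)}\big\{n\,\mathbb E_P(\hat\theta-\theta)^2-V^c(P)\big\}\le0.\tag{2}$$

*(b) Let $\eta_0\in(1/L,1-1/L)^5$ be constant. For every estimator and every $r>0$,*
$$\limsup_{n\to\infty}\ \sup_{P\in\mathcal P(\mathbf s):\,\|\eta-\eta_0\|_\infty\le r}n\,\mathbb E_P(\hat\theta-\theta)^2\ge V^c(\eta_0).$$

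Thus, despite (1), **each of SBD and CFD is optimal on an open set of exponents, whatever the size of the effect.**

### 4.3 Adaptation to Unknown Smoothness

Let $\mathbf s$ have type SBD or CFD. Call the member of its weak pair with the larger exponent the *anchor*, and the other member the *probe*. Ties may be broken arbitrarily. Let $\lambda(\mathbf s)$ be the exponent of the anchor. We say that $\mathbf s$ is **checkable against** $\mathbf s'$ if
$$\lambda(\mathbf s)>d/4\qquad\text{and}\qquad\lambda(\mathbf s)+s'_{\rm probe}>d/2,$$
where $s'_{\rm probe}$ is the exponent that $\mathbf s'$ gives to the probe of $\mathbf s$.

This one relation answers both adaptation questions. The proofs are in Appendices D and E.

**Proposition 2 (rate).** *Some estimator has mean squared error $O(1/n)$ uniformly over $\bigcup_{\mathbf s\in\mathcal F}\mathcal P(\mathbf s)$ if and only if, for every CFD-type $\mathbf s\in\mathcal F$ and every SBD-type $\mathbf s'\in\mathcal F$, at least one is checkable against the other.*

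*If neither is, put $\gamma_*=\max(\gamma,\gamma')$ and $s_*=\gamma_*+\max(\alpha,\beta',\gamma_*)$. Then $s_*<d/2$, and*
$$\inf_{\hat\theta}\ \sup_{P\in\mathcal P(\mathbf s)\cup\mathcal P(\mathbf s')}\mathbb E_P(\hat\theta-\theta)^2\gtrsim n^{-4s_*/(d+2s_*)}.\tag{3}$$

**Proposition 3 (variance).** *Some estimator satisfies (2) on every class of $\mathcal F$, with $c$ the type of that class, if and only if every SBD-type or CFD-type member of $\mathcal F$ is checkable against every member of a different type.*

**Corollary 4.** *Fix the outcome exponent $\gamma$.*

*(a) If $\gamma>d/4$, a single estimator, depending only on $\gamma$ and $d$, satisfies (2) for every $L$ and every $(\alpha,\beta,\gamma)$ that has a type.*

*(b) If $\gamma<d/4$, then on the union of any SBD-type class and any CFD-type class, the minimax mean squared error exceeds $1/n$ by a power of $n$.*

**The data can choose between the two doors when $\gamma>d/4$, and cannot when $\gamma<d/4$.**

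Intuitively, on a grid with $k$ cells the data can bound the fluctuation of the probe down to $k^{1/4}/\sqrt n$. The anchor fluctuates by at most $k^{-\lambda/d}$. The bias that escapes detection is the product $n^{-1/2}k^{1/4-\lambda/d}$, which is negligible on all fine grids exactly when $\lambda>d/4$.

### 4.4 Numerical Comparison

With $d=20$, all three possibilities occur.

| CFD-type class | SBD-type class | What one estimator can achieve |
|---|---|---|
| $(2,9,7)$ | $(9,2,7)$ | the oracle variance on both |
| $(2,9,7)$ | $(9,2,2)$ | root-$n$ on both, but not both oracle variances |
| $(2,9,2)$ | $(9,2,2)$ | mean squared error no better than order $n^{-4/7}$ |

The variances can differ widely. For $\pi=m_0=m_1=\frac12$ and $p_t=\frac12\{1+(2t-1)\Delta_A\}$,
$$V^{\rm SBD}=1,\qquad V^{\rm CFD}=\frac{\Delta_A^2}{1-\Delta_A^2},\qquad V^{\rm Pool}=\Delta_A^2.\tag{4}$$
For small $\Delta_A$, this is the advantage of CFD emphasized by Chen et al. By Proposition 1(b), no estimator realizes that advantage locally uniformly on an SBD-type class.

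## 5 Implementing the Choice

The estimator behind Proposition 3 has three steps, detailed in Appendices B–D.

1. **Estimate.** Fit $\eta$ by polynomials on very small cells and remove the bias caused by the noise of the fits. Average each of the three scores over held-out data.
2. **Check.** For each SBD-type or CFD-type class, measure weighted residuals of its probe at many scales. The class passes if no anchor of the stated smoothness could turn these residuals into a bias of order $n^{-1/2}$.
3. **Select.** If a CFD-type class fails, report CFD. Otherwise, if an SBD-type class fails, report SBD. If all pass, report the pooled estimate.

After debiasing, the bias in step 1 depends on the fits only through their mean. It can therefore be checked on independent data, and the selection does not distort the selected estimate.

## 6 Conclusion

We studied the choice between SBD and CFD when covariates vary within a stratum. A simple relation between smoothness classes decides whether this choice is free, costs variance, or costs a power of $n$.

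**Limitations.** We treat binary variables, two-sided non-adherence and the average of the CATEA over a stratum. Boundary cases, including $\gamma=d/4$, remain open. We do not claim that the exponent in (3) is sharp; a rough covariate density is known to slow related problems (Hou and Li, 2026). Our estimator is designed for the asymptotic analysis and has not been evaluated empirically.

## References

- Bickel (1984). Parametric robustness: small biases can be worthwhile. *Ann. Statist.* 12.
- Cai and Low (2004). Minimax estimation of linear functionals over nonconvex parameter spaces. *Ann. Statist.* 32.
- Chen, Chang and Wiens (2025). Conditional front-door adjustment for heterogeneous treatment assignment effect estimation under non-adherence. *CHIL*; arXiv:2505.05677.
- Fulcher, Shpitser, Marealle and Tchetgen Tchetgen (2020). Robust inference on population indirect causal effects: the generalized front door criterion. *JRSS B* 82.
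- Gorbach, de Luna, Karvanen and Waernbaum (2023). Contrasting identifying assumptions of average causal effects: robustness and semiparametric efficiency. *JMLR* 24.
- Gupta, Lipton and Childers (2021). Estimating treatment effects with observed confounders and mediators. *UAI*.
- Hahn (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. *Econometrica* 66.
- Hodges and Lehmann (1951). Some applications of the Cramér–Rao inequality. *Second Berkeley Symposium*.
- Hou and Li (2026). Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623.
- Juditsky and Nemirovski (2020). Near-optimal recovery of linear and N-convex functions on unions of convex sets. *Inf. Inference* 9.
- Koltchinskii and Li (2023). Functional estimation in high-dimensional and infinite-dimensional models. Preprint.
- Liu, Mukherjee, Newey and Robins (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.
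- Liu, Mukherjee and Robins (2020). On nearly assumption-free tests of nominal confidence interval coverage for causal parameters estimated by machine learning. *Statist. Sci.* 35.
- Liu, Mukherjee, Robins and Tchetgen Tchetgen (2021). Adaptive estimation of nonparametric functionals. *JMLR* 22.
- McClean, Balakrishnan, Kennedy and Wasserman (2024). Double cross-fit doubly robust estimators: beyond series regression. arXiv:2403.15175.
- Newey and Robins (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.
- Robins, Tchetgen Tchetgen, Li and van der Vaart (2009). Semiparametric minimax rates. *Electron. J. Stat.* 3.
- Rotnitzky and Smucler (2020). Efficient adjustment sets for population average causal treatment effect estimation in graphical models. *JMLR* 21.
- Spokoiny (1996). Adaptive hypothesis testing using wavelets. *Ann. Statist.* 24.
- van der Vaart (1998). *Asymptotic Statistics*. Cambridge University Press.
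- Young and Shah (2024). ROSE random forests for robust semiparametric efficient estimation. arXiv:2410.03471.

## Appendix A. Bias of the Three Scores

Throughout the appendices, order symbols are uniform in $x$ and in $P$ within the class considered. The letter $C$ denotes a constant that may change.

For $\eta\in(0,1)^5$, let $Q_\eta$ be the probability vector of $O$ and $\mathbb E_\eta$ its expectation. A bar denotes evaluation at a second point $\bar\eta$. We write $\delta\pi=\pi-\bar\pi$, and similarly $\delta p_t$ and $\delta m_a$.

**Lemma 5.** *There are smooth functions $g^c_a,g^c_{at}$ on $(0,1)^5$, with $g_a^{\rm CFD}=0$ and $g_{at}^{\rm SBD}=0$, such that*
$$\mathbb E_\eta w^c(\bar\eta;O)-\Phi(\eta)=\Delta_Y\,\delta\pi\sum_t\frac{\delta p_t}{\bar\pi_t}+\sum_a\bar g_a^c\,\delta\pi\,\delta m_a+\sum_{a,t}\bar g_{at}^c\,\pi_t\,\delta p_t\,\delta m_a.\tag{5}$$

*Proof.* Put $Z_a(T,A)=\bar\omega^c\mathbf 1\{A=a\}-(2a-1)\bar D$. We have $\bar\Delta_Y=\Delta_Y-\sum_a(2a-1)\delta m_a$ and $\mathbb E_\eta[Y\mid T,A]=m_A$. Therefore
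$$\mathbb E_\eta w^c(\bar\eta;O)=\Delta_Y\mathbb E_\eta\bar D+\sum_a\delta m_a\,\mathbb E_\eta Z_a.$$
The first term of (5) follows from
$$\mathbb E_\eta\bar D-\Delta_A=\sum_t(2t-1)(\pi_t/\bar\pi_t-1)\delta p_t=\delta\pi\sum_t\delta p_t/\bar\pi_t.$$
Next,
$$\mathbb E_{\bar\eta}[Z_a\mid T=t]=\bar\omega^c(t,a)\bar p_{ta}-(2a-1)\bar\Delta_A.$$
For each $c$, this averages to zero under the weights $\bar\pi_t$. Hence
$$Z_a=\bar g_a^c\,(T-\bar\pi)+\sum_t\bar g_{at}^c\,\mathbf 1\{T=t\}(A-\bar p_t),$$
where $\bar g_a^c$ is the difference of the two conditional means and $\bar g_{at}^c=Z_a(t,1)-Z_a(t,0)$. Both conditional means vanish for CFD, and $Z_a(t,1)=Z_a(t,0)$ for SBD. Taking $\mathbb E_\eta$ gives (5). ∎

The right side of (5) is of second order in $\eta-\bar\eta$. So its gradients in $\eta$ and in $\bar\eta$ both vanish at $\eta=\bar\eta$.

## Appendix B. Asymptotic Variance Derivation

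### B.1 Define the local fits

Let $h=1/\lceil n^{(1-3\varepsilon)/d}\rceil$ and $\mu=\lceil n^{2\varepsilon}\rceil$. Fix $\varepsilon>0$ so small that, for all exponents $s,s'$ occurring in $\mathcal F$,
$$h^s\le n^{-\varepsilon},\qquad h^{s+s'}\le n^{-1/2-3\varepsilon}\quad\text{whenever }s+s'>d/2.\tag{6}$$
Let $R$ be an integer exceeding all the exponents. Partition $[0,1]^d$ into cells of side $h$.

A *block* consists of $\mu$ unused observations from each cell. We draw $O(\log^2n)$ blocks, in order of arrival, from a reserve of $\lfloor n/\log n\rfloor$ observations. If the reserve runs out, the final estimate is $0$.

The expected count in each cell is at least of order $n^{3\varepsilon}/\log n$. By the Chernoff bound, the reserve runs out with probability $o(1/n)$. All our estimators are bounded, so we may analyze them with an infinite reserve. The draws are then independent across cells and blocks, and i.i.d. within each cell.

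From one block, define $\hat\eta$ on each cell by least squares with polynomials of degree $R$. We regress $T$ on $X$, then $A$ on $X$ among $T=t$, then $Y$ on $X$ among $A=a$.

Use monomials in the rescaled cell and normalize each Gram matrix by $\mu$. Its expectation has smallest eigenvalue at least some $c_0(L,d,R)>0$. Set the fit to zero if the observed smallest eigenvalue is below $c_0/2$. By Hoeffding's inequality, this has probability at most $Ce^{-\mu/C}$.

Otherwise the fit at $x$ is a weighted sum of at most $\mu$ binary responses. The weights are $O(1/\mu)$ and reproduce polynomials of degree $R$. Let $s_j$ be the exponent of the coordinate $\eta_j$. Given the covariates and the selected subsample, the fit has mean $\eta_j(x)+O(h^{s_j})$ and sub-Gaussian noise of scale $O(\mu^{-1/2})$.

From now on, $\bar\eta=\mathbb E\hat\eta$. This is a nonrandom piecewise polynomial. We have shown that $\hat\eta$ is bounded and, using (6), that for each fixed $q$,
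$$\|\eta_j-\bar\eta_j\|_\infty\lesssim h^{s_j},\qquad\mathbb E|\hat\eta(x)-\eta(x)|^q\lesssim\mu^{-q/2}.\tag{7}$$

### B.2 Debias smooth functions of the fits

Let $g$ be smooth on $(0,1)^5$. Modify it outside $[1/(2L),1-1/(2L)]^5$ so that it is smooth and compactly supported on $\mathbb R^5$. Let $K=\lceil1/\varepsilon\rceil$. Using fits $\hat\eta^0,\dots,\hat\eta^K$ from separate blocks, all evaluated at $x$, define
$$\hat g(x)=\sum_{j=0}^K\frac1{j!}\nabla^jg(\hat\eta^0)\big[\hat\eta^1-\hat\eta^0,\dots,\hat\eta^j-\hat\eta^0\big].$$
This statistic is bounded and independent across cells. It satisfies
$$\mathbb E\hat g(x)=g(\bar\eta(x))+O(1/n),\tag{8}$$
$$\hat g(x)=g(\eta(x))+\nabla g(\eta(x))\cdot(\hat\eta^1(x)-\eta(x))+O_{L^2}(1/\mu).\tag{9}$$

For (8), condition on $\hat\eta^0$. The conditional mean of $\hat g$ is the Taylor polynomial of $g$ about $\hat\eta^0$, evaluated at $\bar\eta$. By (7), the expected remainder is $O(\mu^{-(K+1)/2})=O(1/n)$.

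For (9), the terms with $j\ge2$ are $O_{L^2}(1/\mu)$ by (7) and Hölder's inequality. Expanding the first two terms about $\eta(x)$ gives the rest.

### B.3 Derive the bias and variance

Apply this construction to $w^c(\cdot\,;o)$ for each $o\in\{0,1\}^3$, with the same blocks. Let $\hat\theta^c$ be the average of $\hat w^c(X_i;O_i)$ over $n-o(n)$ separate observations.

**Lemma 6.** *On every class of $\mathcal F$ and for every $c$,*
$$n\,\mathrm{Var}\,\hat\theta^c=V^c(P)+o(1),\qquad\mathbb E\hat\theta^c-\theta=\mathcal B_T^c+\mathcal B_A^c+o(n^{-1/2}),$$
*where*
$$\mathcal B_T^c=\sum_a\int\bar g_a^c\,\delta\pi\,\delta m_a\,f,\qquad\mathcal B_A^c=\sum_{a,t}\int\bar g_{at}^c\,\pi_t\,\delta p_t\,\delta m_a\,f.$$

*Proof.* The bias follows from (8) and (5), because the first term of (5) is $O(h^{\alpha+\beta})=o(n^{-1/2})$.

For the variance, condition on the blocks. By (7) and (9), $n$ times the expected conditional variance is $V^c(P)+o(1)$. The conditional mean is
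$$\int\sum_oQ_{\eta(x)}(o)\,\hat w^c(x;o)\,f(x)\,dx.$$
Insert (9). The linear term drops out, since the gradient of (5) in $\bar\eta$ vanishes at $\eta$. The inner sum is therefore $\Phi(\eta(x))+O_{L^2}(1/\mu)$. The $h^{-d}$ cells contribute independently, so the conditional mean has variance
$$O\big(h^{-d}(h^d/\mu)^2\big)=O(n^{-1-\varepsilon}).\qquad∎$$

By (7), $\mathcal B_T^c=O(h^{\alpha+\gamma})$ and $\mathcal B_A^c=O(h^{\beta+\gamma})$. Also $\mathcal B_T^{\rm CFD}=\mathcal B_A^{\rm SBD}=0$. So on a class of type $c$, the bias of $\hat\theta^c$ is $o(n^{-1/2})$. This proves Proposition 1(a). On a Pool-type class, all three biases are $o(n^{-1/2})$.

## Appendix C. Certifying a Small Bias

**Lemma 7.** *Let $\lambda>d/4$ be an exponent occurring in $\mathcal F$, and let $z(\eta;o)$ be smooth in $\eta$. Put $\zeta(x)=\mathbb E[z(\bar\eta(x);O)\mid X=x]$. There is a test, independent of the three estimators $\hat\theta^c$, for which the following hold outside an event of probability $o(1/n)$.*

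*(i) If $\|\zeta\|_\infty\lesssim h^s$ for an exponent $s$ of $\mathcal F$ with $s+\lambda>d/2$, the test passes.*

*(ii) If the test passes, then $|\int(\eta_j-\bar\eta_j)\zeta f|\lesssim n^{-(1+\varepsilon)/2}\log n$ for every coordinate with $s_j\ge\lambda$.*

*Proof.* Let $h_\ell=2^{-\ell}h$ for $0\le\ell\le\ell_n$, where $\ell_n=O(\log n)$ is the first level with $h_\ell^\lambda\le1/n$. Let $\Pi_\ell$ be the orthogonal projection in $L^2(dx)$ onto piecewise polynomials of degree $R$ on the grid of side $h_\ell$. These spaces are nested and have dimension $O(h_\ell^{-d})$.

Construct $\hat z$ as in B.2, and let $\tilde\zeta(x)=\sum_oQ_{\eta(x)}(o)\,\mathbb E\hat z(x;o)$. By (8), $\tilde\zeta=\zeta+O(1/n)$. Define
$$S_\ell=\|\Pi_\ell(\tilde\zeta f)\|_2^2,\qquad\tau_\ell=n^{-1-\varepsilon}h_\ell^{-2\lambda}.$$

*Estimating $S_\ell$.* Take $N=h^{-d}$ fresh observations. Define a random element $G$ of the range of $\Pi_\ell$ by
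$$\langle G,\psi\rangle=\frac1N\sum_{i=1}^N\hat z(X_i;O_i)\psi(X_i)$$
for all $\psi$ in that range. Then $\mathbb EG=\Pi_\ell(\tilde\zeta f)$.

Let $\|\psi\|_2=1$. Given $\hat z$, the variance of $\langle G,\psi\rangle$ is $O(1/N)=O(h^d)$. Its conditional mean is a sum of independent terms, one for each cell $J$ of side $h$. Each term is bounded by $C\int_J|\psi|\le Ch^{d/2}\|\psi\mathbf 1_J\|_2$, so the sum also has variance $O(h^d)$. Thus the covariance operator $\Sigma$ of $G$ has norm $O(h^d)$.

Let $G'$ be an independent copy, built from new blocks and new observations. Then $\langle G,G'\rangle$ has mean $S_\ell$ and variance
$$2\langle\mathbb EG,\Sigma\,\mathbb EG\rangle+\mathrm{tr}\,\Sigma^2\lesssim h^dS_\ell+h^{2d}h_\ell^{-d}.$$
Because $\lambda>d/4$, (6) gives at every level
$$\frac{h^dh_\ell^{-d/2}}{\tau_\ell}=n^{1+\varepsilon}h^dh_\ell^{2\lambda-d/2}\le n^{1+\varepsilon}h^{d/2+2\lambda}\le n^{-\varepsilon/2}.$$
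By Chebyshev's inequality, $|\langle G,G'\rangle-S_\ell|\le(S_\ell+\tau_\ell)/4$ with probability $1-o(1)$, uniformly in $\ell$.

Let $\hat S_\ell$ be the median of $2\lceil\log^2n\rceil+1$ independent repetitions. All levels share the same data, so this uses $O(\log^2n)$ blocks and $o(n)$ further observations. By Hoeffding's inequality and a union bound, with probability $1-o(1/n)$,
$$|\hat S_\ell-S_\ell|\le(S_\ell+\tau_\ell)/4\quad\text{for all }\ell.$$

*The test.* It passes if $\hat S_\ell\le\tau_\ell$ for all $\ell$. On the event above, it passes whenever all $S_\ell\le\tau_\ell/2$, and passing implies that all $S_\ell\le2\tau_\ell$.

In case (i), $S_\ell\lesssim h^{2s}+n^{-2}=o(\tau_0)$ by (6), and $\tau_0\le\tau_\ell$. So the test passes.

For (ii), put $e=\eta_j-\bar\eta_j$. Since $\bar\eta_j$ lies in the range of $\Pi_0$,
$$e=\Pi_0e+\sum_{\ell=1}^{\ell_n}(\Pi_\ell-\Pi_{\ell-1})\eta_j+(I-\Pi_{\ell_n})\eta_j.$$
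The term at level $\ell$ lies in the range of $\Pi_\ell$. By (7) and Taylor approximation, its norm is $O(h_\ell^\lambda)$. The last term has norm $O(1/n)$. By Cauchy–Schwarz,
$$\Big|\int e\,\zeta f\Big|\lesssim\sum_{\ell=0}^{\ell_n}h_\ell^\lambda\tau_\ell^{1/2}+\frac1n\lesssim n^{-(1+\varepsilon)/2}\log n.\qquad∎$$

**Lemma 8.** *Let $\mathbf s\in\mathcal F$ have type SBD or CFD, with $\lambda(\mathbf s)>d/4$. There is a test $\mathcal T_{\mathbf s}$, independent of the three estimators, for which the following hold outside an event of probability $o(1/n)$.*

*(i) It passes on $\mathcal P(\mathbf s')$ whenever $\mathbf s$ is checkable against $\mathbf s'\in\mathcal F$.*

*(ii) On $\mathcal P(\mathbf s)$, passing implies that all three estimators have bias $o(n^{-1/2})$.*

*Proof.* Apply Lemma 7 with $\lambda=\lambda(\mathbf s)$ to the functions in the relevant row below, for all $c,a,t$. The test $\mathcal T_{\mathbf s}$ passes if all of these tests pass.

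| Type | Anchor | $z(\eta;O)$ | $\zeta$ |
|---|---|---|---|
| CFD | outcome | $g_a^c\,(T-\pi)$ | $\bar g_a^c\,\delta\pi$ |
| CFD | assignment | $g_a^c\,\mathbf 1\{A=a\}(Y-m_a)/q_a$ | $\bar g_a^c\,(q_a/\bar q_a)\,\delta m_a$ |
| SBD | outcome | $g_{at}^c\,\mathbf 1\{T=t\}(A-p_t)$ | $\bar g_{at}^c\,\pi_t\,\delta p_t$ |
| SBD | intake | $g_{at}^c\,\mathbf 1\{T=t,A=a\}(Y-m_a)/p_{ta}$ | $\bar g_{at}^c\,\pi_t\,(p_{ta}/\bar p_{ta})\,\delta m_a$ |

In each row, $\zeta$ is a bounded multiple of the approximation error of the probe. So (i) follows from (7) and Lemma 7(i).

For (ii), multiply $\zeta$ by the approximation error of the anchor and use Lemma 7(ii). Rows 1 and 3 bound exactly the terms of $\mathcal B_T^c$ and $\mathcal B_A^c$ respectively. Rows 2 and 4 bound the same terms with an extra ratio. Replacing that ratio by $1$ changes the integral by $O(h^{2\alpha}+h^{\alpha+\beta})$ in row 2, and by $O(h^{2\beta})$ in row 4. Both are $o(n^{-1/2})$ by (6), because the anchor exponent exceeds $d/4$.

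This controls the bias term of the weak pair. The other bias term is $o(n^{-1/2})$ by the definition of the type. ∎

## Appendix D. Adaptive Estimators

### D.1 Sufficiency in Proposition 3

If $\mathcal F$ contains only one type $c$, use $\hat\theta^c$. Otherwise every SBD-type or CFD-type class has $\lambda>d/4$. Run all the tests $\mathcal T_{\mathbf s}$ and select $\hat c$ as in step 3 of Section 5.

Suppose the truth lies in a class of type $c$. Outside an event of probability $o(1/n)$, all tests belonging to other types pass, by Lemma 8(i). Then $\hat c$ is either $c$ or Pool. If $\hat c={\rm Pool}\ne c$, the true class passed its own test, so the pooled bias is $o(n^{-1/2})$.

The selection is independent of the three estimators, and they are bounded. Lemma 6 and (1) therefore give
$$n\,\mathbb E(\hat\theta^{\hat c}-\theta)^2=\sum_{c'}P(\hat c=c')\,n\,\mathbb E(\hat\theta^{c'}-\theta)^2\le V^c(P)+o(1).\qquad∎$$

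### D.2 Sufficiency in Proposition 2

Index the classes by $i$. For each pair, including $i=j$, we first give an estimator $\hat\theta_{ij}=\hat\theta_{ji}$ with mean squared error $O(1/n)$ on both classes.

Unless the pair consists of an SBD type and a CFD type, one of the three estimators already works on both. In the remaining case, let $\mathbf s$ of type $c$ be checkable against $\mathbf s'$ of type $c'$. Use $\hat\theta^{c'}$ if $\mathcal T_{\mathbf s}$ passes, and $\hat\theta^c$ otherwise. Lemmas 6 and 8 give the required bound.

Now let $\hat\imath$ minimize $W_i=\max_j|\hat\theta_{ij}-\hat\theta_{ii}|$, and report $\hat\theta_{\hat\imath\hat\imath}$. Suppose the truth lies in class $i$, and put $E=\max_j|\hat\theta_{ij}-\theta|$. Then
$$|\hat\theta_{\hat\imath\hat\imath}-\theta|\le W_{\hat\imath}+|\hat\theta_{i\hat\imath}-\theta|\le W_i+E\le3E.$$
Since the list is finite, $\mathbb EE^2=O(1/n)$. ∎

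### D.3 Proof of Corollary 4

(a) For a common $\gamma>d/4$, the anchor is always the outcome. A class of a different type gives the probe an exponent above $d/2-\gamma$. So the condition of Proposition 3 holds. The proof in D.1 does not use the exclusion of boundary cases.

Enumerate the rational pairs $(\alpha,\beta)$ that have a type. For each $k$, D.1 gives an estimator for the first $k$ pairs with $L=k+10$. Choose $n_k$ increasing so that its supremum in (2) is at most $1/k$ on these classes for all $n\ge n_k$. Use that estimator when $n_k\le n<n_{k+1}$. Every class with a type is contained in a rational class of the same type with a larger $L$, so (2) holds on all of them.

(b) Here $s_*=\gamma+\max(\alpha,\beta',\gamma)<d/2$. This is all that the proof of (3) below requires. ∎

## Appendix E. Lower Bounds

In this appendix, $X$ is uniform and the cube is divided into $k=M^d$ cells, with $n/k\to0$. Let $b$ be a smooth function supported inside the unit cube, with $|b|\le1$. We rescale $b$ to each cell and multiply it by signs that are uniform and independent across cells. For fixed $b$, the resulting function has Hölder norm $O(M^s)$ of order $s$.

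Given the covariates, the cells are independent under such a prior. Let $N_J$ be the number of observations in cell $J$. Since $P(N_J=N)\le(n/k)^N/N!$, for each constant $C$,
$$\sum_J\mathbb E\big[C^{N_J}\mathbf 1\{N_J\ge2\}\big]\lesssim n^2/k.\tag{10}$$

### E.1 Necessity in Proposition 2

Let $\mathbf s$ have type CFD and $\mathbf s'$ type SBD, with neither checkable against the other.

**Step 1: $s_*<d/2$.** Suppose $\gamma_*=\gamma>d/4$. Then the outcome is the anchor of $\mathbf s$, and $\gamma+\alpha'\ge\gamma'+\alpha'>d/2$. So $\mathbf s$ would be checkable against $\mathbf s'$. The case $\gamma_*=\gamma'$ is symmetric. Hence $\gamma_*<d/4$.

If $\alpha+\gamma'>d/2$, then $\alpha>d/4$. Assignment would then be the anchor of $\mathbf s$, and $\mathbf s$ would again be checkable against $\mathbf s'$. Together with $\alpha+\gamma<d/2$, this gives $\alpha+\gamma_*<d/2$. By symmetry, $\beta'+\gamma_*<d/2$.

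**Step 2: two priors.** Fix $b\ne0$ and a small constant $\kappa>0$. Set
$$M=\lceil n^{2/(d+2s_*)}\rceil,\qquad\kappa_1=\kappa M^{-(s_*-\gamma_*)},\qquad\kappa_2=\kappa M^{-\gamma_*}.$$
Then $\kappa_1\le\kappa_2$ and $n/k\to0$. Write $\tilde t=2t-1$, and likewise $\tilde a$ and $\tilde y$.

Each cell has two independent signs $\sigma,\sigma'$. Both priors take
$$m_a=\tfrac12\{1+\kappa_2b\,(\sigma+\sigma'\tilde a)\}.$$
They differ in assignment and intake:
$$H_0:\ \pi=\tfrac12(1+\kappa_1\sigma b),\quad p_t=\tfrac12;\qquad\qquad H_1:\ \pi=\tfrac12,\quad p_t=\tfrac12(1+\kappa_1\sigma'b\,\tilde t).$$
For small $\kappa$, the prior $H_0$ is supported on $\mathcal P(\mathbf s)$ and $H_1$ on $\mathcal P(\mathbf s')$.

Under $H_0$ the CATEA is identically zero. Under $H_1$ it is $\kappa_1\kappa_2b^2$, so $\theta=\kappa_1\kappa_2\int b^2$.

**Step 3: the priors are close.** Given the signs, the probabilities of $(t,a,y)$ are
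$$H_0:\ \tfrac18(1+\kappa_1\sigma b\,\tilde t)\{1+\kappa_2b(\sigma+\sigma'\tilde a)\tilde y\},\qquad H_1:\ \tfrac18(1+\kappa_1\sigma'b\,\tilde t\tilde a)\{1+\kappa_2b(\sigma+\sigma'\tilde a)\tilde y\}.$$
Averaging over the signs gives $\frac18(1+\kappa_1\kappa_2b^2\,\tilde t\tilde y)$ in both cases. Thus a cell with one observation has exactly the same law under the two priors.

Consider a cell with $N\ge2$ observations. Each averaged probability is at least $C^{-N}$. It is a polynomial in $(\kappa_1,\kappa_2)$ whose absolute coefficients sum to at most $C^N$. By symmetry of the signs, only monomials of even total degree occur.

The two polynomials agree at $\kappa_1=0$. Every monomial in their difference therefore contains $\kappa_1$ and has degree at least two, so it is at most $\kappa_1\kappa_2$. The $\chi^2$ divergence for the cell, and hence the Kullback–Leibler divergence, is at most $C^N(\kappa_1\kappa_2)^2$.

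By (10), the divergence between the two laws of the whole sample is at most
$$C(\kappa_1\kappa_2)^2n^2/k=C\kappa^4n^2M^{-d-2s_*}\le C\kappa^4.$$
For small $\kappa$, Pinsker's inequality bounds their total variation distance by $1/2$. So any estimator errs by at least half the gap in $\theta$ with probability at least $1/4$ under one of the priors. The squared gap has order $M^{-2s_*}$, which proves (3). ∎

### E.2 Proposition 1(b) and necessity in Proposition 3

**Lemma 9.** *Let $\mathbf s$ have type $c$, let $\eta_0\in(1/L,1-1/L)^5$, and suppose $V=V^c(\eta_0)>0$. There are priors $\Lambda_{n,v}$, $v\in\mathbb R$, with the following properties.*

*(i) For each $v$ and large $n$, $\Lambda_{n,v}$ is supported on $\mathcal P(\mathbf s)$, and $\|\eta-\eta_0\|_\infty\to0$ uniformly on its support.*

*(ii) Let $\mathcal R_n(v)$ be $n$ times the mean squared error of an estimator, averaged over $\Lambda_{n,v}$. If $\limsup_n\mathcal R_n(v)\le V$ for every $v$, then $\mathcal R_n(0)\to V$.*

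*(iii) If $c\ne{\rm Pool}$ and $\mathbf s$ is not checkable against $\mathbf s'\in\mathcal F$, the priors can be chosen so that $\Lambda_{n,0}$ is also supported on $\mathcal P(\mathbf s')$.*

*Proof.* **Step 1: directions.** Write $w=w^c(\eta_0;\cdot)$ and $\theta_0=\Phi(\eta_0)$. Let $e_1$ be the unit vector of the coordinate $\pi$ if $c={\rm CFD}$, and of $p_1$ if $c={\rm SBD}$. Write $\partial_i$ for differentiation along a vector $e_i$.

At $\eta_0$, the five partial derivatives of $Q$ and the two vectors $\partial_1\partial_{m_a}Q$ form a basis of the zero-sum vectors in $\mathbb R^8$. Indeed, the derivatives in $\pi,p_0,p_1$ have linearly independent $(T,A)$-marginals, and the other four vectors have zero marginals. For fixed $a$, the two vectors involving $m_a$ equal $\tilde y\,\mathbf 1\{A=a\}$ times a function of $t$. For $\partial_{m_a}Q$ this function is $\pi_tp_{ta}$, which is positive at both values of $t$. For $\partial_1\partial_{m_a}Q$ it is $\tilde t\,p_{ta}$ or $\pi\tilde a\,\mathbf 1\{t=1\}$. Neither is proportional to the first.

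So there are $e_0\in\mathbb R^5$ and a vector $e_2$ in the $(m_0,m_1)$ coordinates such that, at $\eta_0$,
$$\partial_0Q+\partial_1\partial_2Q=(w-\theta_0)Q.\tag{11}$$
For $c={\rm Pool}$, $w-\theta_0$ is a combination of the likelihood scores of $p_t$ and $m_a$. Then (11) holds with $e_1=e_2=0$.

Apply $\partial_0+\partial_1\partial_2$ to (5), in the variable $\eta$, at $\eta=\bar\eta=\eta_0$. The right side gives zero, because $g_a^{\rm CFD}=g_{at}^{\rm SBD}=0$. With (11), this yields
$$\partial_0\Phi+\partial_1\partial_2\Phi=\sum_ow(o)\{w(o)-\theta_0\}Q_{\eta_0}(o)=V.\tag{12}$$

**Step 2: priors.** Choose $b=b_n$ with $\int b=0$ and with $|b|=1$ outside a set of measure $O(1/\log n)$. This can be done with derivatives of each fixed order bounded by a power of $\log n$. Put $u=v/\sqrt n$, and on each cell set
$$\eta=\eta_0+ue_0+\sigma b\,(\kappa_1e_1+\kappa_2e_2),\qquad\kappa_1\kappa_2=u.$$
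For the Pool type the random term is absent. Otherwise one amplitude belongs to the anchor and the other to the probe. With $\lambda=\lambda(\mathbf s)$, choose them as follows.

- If $\lambda<d/4$, give both amplitudes absolute value $|u|^{1/2}$.
- If $\lambda>d/4$, give the probe amplitude $n^{-\xi}$ and the anchor amplitude $un^\xi$, where $s_{\rm probe}/d<\xi<1/2-\lambda/d$. In case (iii) we have $\lambda+s'_{\rm probe}<d/2$, and we also require $\xi>s'_{\rm probe}/d$. Note that $\xi<1/4$.

Each amplitude is smaller, by a power of $n$, than $n^{-s/d}$, where $s$ is the exponent of its function. Take $M=\lceil n^{(1+\varepsilon')/d}\rceil$ with $\varepsilon'>0$ small. Then the Hölder norms of the perturbations tend to zero, which proves (i).

At $v=0$, only the probe can be nonconstant, and only when $\lambda>d/4$. The extra requirement on $\xi$ then proves (iii).

The target does not depend on the signs, because $\int b=0$. By (12), it equals
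$$\Phi(\eta_0+ue_0)+u\,\partial_1\partial_2\Phi(\eta_0+ue_0)\int b^2=\theta_0+\frac{vV+o(1)}{\sqrt n}.\tag{13}$$

**Step 3: likelihood ratio.** Fix $v$. We compare the law of the sample under $\Lambda_{n,v}$ with its law under $\Lambda_{n,0}$.

In a cell with $N\ge2$ observations, each averaged probability is a polynomial in $(u,\kappa_1,\kappa_2)$ with even total degree in $(\kappa_1,\kappa_2)$. Every monomial that depends on $v$ is $O(n^{-1/2})$. Indeed, it contains $u$, or $\kappa_1\kappa_2$, or the square of an amplitude that is $O(n^{-1/4})$.

As in E.1, the $\chi^2$ divergence for that cell is at most $C^N/n$. By (10), the sum over such cells is $O_P(n/k)=o_P(1)$. Given the covariates, their joint likelihood ratio has mean one and variance at most $\exp(\sum\chi^2)-1$. It therefore tends to one in probability.

In a cell with one observation, the averaged probability vector is exactly
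$$Q_{\eta_0+ue_0}+ub^2\,\partial_1\partial_2Q_{\eta_0+ue_0}.$$
At $v=0$ this is $Q_{\eta_0}$. By (11), the likelihood ratio is
$$1+u\{w-\theta_0+(b^2-1)\,\partial_1\partial_2Q/Q\}+O(u^2).$$
The linear term and the remainder each have conditional mean zero. A fraction $1-o_P(1)$ of the observations are alone in their cells and have $b^2=1$.

Let $Z_n=n^{-1/2}\sum\{w(O_i)-\theta_0\}$, summed over the observations that are alone in their cells. Expanding the logarithm shows that, under $\Lambda_{n,0}$, the full log-likelihood ratio is
$$vZ_n-\tfrac12v^2V+o_P(1),\qquad Z_n\Rightarrow N(0,V).$$

**Step 4: the limit problem.** Assume the hypothesis of (ii). Then $U_n=\sqrt n(\hat\theta-\theta_0)$ is tight under $\Lambda_{n,0}$. From any subsequence, extract a further one along which $(U_n,Z_n)\Rightarrow(U,Z)$.

By Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6), the limit under $\Lambda_{n,v}$ is this law reweighted by $\exp(vZ-v^2V/2)$. Under the reweighted law, $Z\sim N(vV,V)$, and the conditional law of $U$ given $Z$ is unchanged. So $U$ is a randomized estimator of the normal mean $vV$. By (13) and Fatou's lemma,
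$$\mathbb E_v(U-vV)^2\le\liminf_n\mathcal R_n(v)\le V\qquad\text{for all }v.$$

A single normal observation is admissible for its mean under squared error (Hodges and Lehmann, 1951). That is, no estimator, randomized or not, has risk at most $V$ everywhere and below $V$ somewhere. Equality therefore holds at $v=0$. The subsequence was arbitrary, so $\mathcal R_n(0)\to V$. ∎

**Proof of Proposition 1(b).** The claim is trivial if $V^c(\eta_0)=0$. Otherwise, if it failed, Lemma 9(i) would give $\limsup_n\mathcal R_n(v)<V$ for every $v$. This contradicts Lemma 9(ii). ∎

**Necessity in Proposition 3.** Let $\mathbf s$ have type $c\ne{\rm Pool}$, and suppose it is not checkable against some $\mathbf s'$ of type $c'\ne c$. Take $\eta_0$ as in (4), with $\Delta_A=0$ if $c={\rm SBD}$ and $\Delta_A=3/4$ if $c={\rm CFD}$. In both cases
$$V^{c'}(\eta_0)<V^c(\eta_0)=V.$$

Suppose one estimator satisfied (2) on both classes. On the supports of the priors, $V^c(P)$ and $V^{c'}(P)$ converge uniformly to their values at $\eta_0$. The bound on $\mathcal P(\mathbf s)$ gives $\limsup_n\mathcal R_n(v)\le V$ for every $v$. Hence $\mathcal R_n(0)\to V$ by Lemma 9(ii).

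By Lemma 9(iii), the bound on $\mathcal P(\mathbf s')$ gives $\limsup_n\mathcal R_n(0)\le V^{c'}(\eta_0)<V$. This is a contradiction. ∎
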